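# Extremal Properties of the Mondrian Process among Random Tessellation Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random tessellation forests draw the directions of their splits from a distribution on the sphere, and they attain the same minimax rates for every such distribution. We ask whether a tree in $\mathbb R^D$ gains anything from having more than $D$ directions. First, the expected depth of a STIT tree with lifetime $\lambda$ is asymptotic to $\tau\log\lambda$, where $2D\le\tau\le 8D^{3/2}$, and $\tau=2D$ exactly for linear images of the Mondrian process. Equivalently, the zero cell of every stationary Poisson hyperplane tessellation has on average at least as many facets as a cube. Second, every STIT tree is matched in asymptotic risk, within a factor $\pi^2/6$, by a tree with $D$ directions. Third, in every dimension $D\ge2$ the isotropic STIT tree has strictly larger asymptotic risk than the axis-aligned Mondrian tree, for every nonconstant smooth regression function. The same holds for forests of size up to exponential in $D$. The proofs rest on an exact identity for the zero cell, valid for every directional distribution.

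## 1. Introduction

Random forests [5] average the predictions of randomized decision trees. Most implementations split on one coordinate at a time. It is widely expected that a larger supply of split directions gives better trees, particularly when the regression function is not aligned with the axes, and this expectation has produced many oblique variants [5, 7, 20]. Purely random forests, whose partitions do not depend on the data, allow the effect of the directions to be studied separately from the effect of selecting splits with the labels.

Mourtada, Gaïffas and Scornet [14] proved minimax rates for Mondrian forests [10], which are axis-aligned. O'Reilly and Tran [17] extended these rates to forests built from stable under iteration (STIT) tessellations [15] and Poisson hyperplane tessellations with any directional distribution $\phi$. Since the rates do not depend on $\phi$, a comparison must be made at the level of constants. Their upper bounds suggest an advantage for the uniform distribution on the sphere, and they leave the choice of $\phi$ open.

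Later work has not settled this comparison. O'Reilly [16] showed that well-chosen oblique directions improve rates for multi-index models. That gain is already achieved with $D$ directions, that is, by a Mondrian process after a linear change of variables. Cattaneo, Klusowski and Underwood [6] computed exact constants in the Mondrian case. Bonnet, O'Reilly and Roy Choudhury [4] studied the stability of the cells under perturbations of $\phi$.

This paper asks what is gained by using *more than $D$ directions*. Our first result (Theorem 8) concerns the number of hyperplane tests needed to route a point to its leaf. It is asymptotic to $\tau(\phi)\log\lambda$, where $\tau(\phi)$ is the expected number of facets of the zero cell. We prove that $\tau(\phi)\ge2D$, with equality only when $\phi$ has $D$ directions, and we give an upper bound of optimal order. The analogous lower bound $2^D$ for vertices is classical and follows from Reisner's inequality for zonoids [18, Section 10.4]. It implies the facet bound when $D\le3$. For $D\ge4$ the facet bound appears to be new.

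Our second result (Theorem 9) concerns the optimally tuned quadratic risk. To each $\phi$ we associate a distribution with $D$ directions whose tree has asymptotic risk at most $\pi^2/6$ times as large, simultaneously for all smooth regression functions. Our third result (Theorem 10) shows that additional directions can do harm: the isotropic tree is strictly worse than the ordinary Mondrian tree for all these functions, including ridge functions in oblique directions. Corollary 11 extends the comparisons to forests.

The main difficulty is that the bias is governed by the mean covariance matrix of the zero cell, for which we know no closed form beyond the Mondrian case. Lemma 4 instead computes exactly the correlation between a uniform point of the cell and the logits of its ranks in the split directions. The trace of this identity is a version of Amari's universal learning curve [1]. The lower bounds in all three theorems follow from it.

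### Organization

Section 2 recalls the models. Section 3 proves the required lemmas on the zero cell. Section 4 states the main results, Section 5 proves them, and Section 6 lists open problems.

## 2. Preliminaries

Throughout, $D\ge2$ and $\phi$ is an even probability measure on $\mathbb S^{D-1}$ whose support spans $\mathbb R^D$. For a convex body $C$, write $h(C,u)$ for its support function and $w(C,u)=h(C,u)+h(C,-u)$ for its width. Let $c(C)$ and $\operatorname{Cov}(C)$ be the mean and covariance of the uniform distribution on $C$. Set
$$H(u,t)=\{x:\langle x,u\rangle=t\},\qquad \Lambda([C])=\int w(C,u)\,\phi(du),\qquad \|x\|_\phi=\int|\langle u,x\rangle|\,\phi(du).$$

### 2.1. Poisson Hyperplane Tessellations

Let $\{(u_j,t_j)\}$ be a Poisson process on $\mathbb S^{D-1}\times(0,\infty)$ with intensity measure $2\phi(du)\,dt$. The hyperplanes $H(u_j,t_j)$ form the stationary Poisson hyperplane process of intensity one, and its zero cell is
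$$Z=\bigcap_j\{x:\langle x,u_j\rangle\le t_j\}.$$
Write $V=\operatorname{vol}(Z)$ and $L=\Lambda([Z])$, and let $N$ be the number of facets of $Z$. Let $\xi$ be a uniform point of $Z$. We use the following standard facts; see [18, Chapter 10] and [17, Sections 2 and 3] for the first four.

**(Z1)** The cell $Z$ is a polytope with the origin in its interior, and its diameter has all moments. If $C$ is compact, convex and contains the origin, then $\mathbb P(C\subset Z)=e^{-\Lambda([C])}$.

**(Z2)** The origin is uniformly located in its cell. That is, $\mathbb E\Psi(Z,0)=\mathbb E\Psi(Z,\xi)$ whenever $\Psi(C+y,x+y)=\Psi(C,x)$ for all $y$, and $\Psi$ is nonnegative or integrable.

**(Z3)** The number of cells per unit volume, which is also the volume of the associated zonoid, is
$$\gamma:=\mathbb E[1/V]=\frac1{D!}\int|\det(u_1,\dots,u_D)|\,d\phi^{\otimes D}.$$
At intensity $\lambda\to\infty$, the expected number of cells meeting a convex body $K$ is $(1+o(1))\gamma\lambda^D\operatorname{vol}(K)$.

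**(Z4)** By the Mecke formula, $\mathbb EN=2\int\mathbb Eh(Z,u)\,\phi(du)=\mathbb EL$.

**(Z5)** Given $N$, the variable $L$ has the $\mathrm{Gamma}(N,1)$ distribution and is independent of $Z/L$ [13]. Indeed, on $\{N=m\}$ the facet parameters have density proportional to $e^{-L}$ with respect to $\prod_{i\le m}\phi(du_i)\,dt_i$, on a set invariant under dilation of $(t_i)$.

Define
$$\Sigma=\mathbb E\operatorname{Cov}(Z),\qquad q(\phi)=2\gamma^{2/D}(\det\Sigma)^{1/D}.$$
By (Z2), $c(Z)$ has mean zero and covariance $\Sigma$. Hence the density $k(z)=\mathbb E[1_{\{z\in Z\}}/V]$ of $\xi$ has covariance $2\Sigma$. For an independent copy $Z'$ of $Z$, put
$$\omega=\int k^2=\mathbb E\frac{\operatorname{vol}(Z\cap Z')}{\operatorname{vol}(Z)\operatorname{vol}(Z')}.$$

### 2.2. STIT Tessellations

The STIT process in a convex body $K$ starts from the single cell $K$. Each cell $C$ is split at rate $\Lambda([C])$, independently of the others, by a hyperplane drawn from $\phi(du)\,dt$ conditioned to meet $C$. Stopping at the lifetime $\lambda$ gives a binary tree. The leaf containing a fixed $x\in K$ is distributed as
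$$K\cap(x+Z/\lambda),\tag{1}$$
and the expected number of leaves is the same as for the Poisson hyperplane tessellation of intensity $\lambda$ [15, 17].

**Example 1** (Oblique Mondrian process). Following [16], but always with exactly $D$ directions, call $\phi$ *oblique Mondrian* if it is supported on $D$ antipodal pairs $\pm u_i$. Let $A$ have rows $\phi(\{\pm u_i\})u_i^T$. Then $AZ=\prod_i[-E_i,E_i']$, where the $E_i,E_i'$ are independent standard exponentials. Thus
$$N=2D,\qquad \Sigma=\tfrac12(A^TA)^{-1},\qquad\gamma=|\det A|,\qquad q(\phi)=1.$$
The coordinates of $A\xi$ are independent with density $\int_1^\infty e^{-s|z|}s^{-2}ds$. This gives $\omega=\theta^D\gamma$, where $\theta=\frac43(1-\log2)=0.409\ldots$, as in [6, Lemma 2]. The ordinary Mondrian process has $A=I/D$.

**Example 2** (Isotropic process). If $\phi$ is uniform, the associated zonoid is a ball of radius $\Gamma(\frac D2)/\big(2\sqrt\pi\,\Gamma(\frac{D+1}2)\big)$. Therefore
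$$\rho_D:=D^2\gamma^{2/D}=\frac{\Gamma(\frac D2+1)^{2-2/D}}{\Gamma(\frac{D+1}2)^2}.\tag{2}$$

## 3. Identities for the Zero Cell

### 3.1. Marginals of a convex body

Let $F_{C,u}$ be the distribution function of $\langle u,x\rangle$ for $x$ uniform in $C$. For $0<v<1$ put
$$\chi(v)=-v\log v-(1-v)\log(1-v),\qquad \ell(v)=-\chi'(v)=\log\frac v{1-v},$$
and let $\chi(0)=\chi(1)=0$. Then
$$\int_0^1\chi=\tfrac12,\qquad\int_0^1\ell^2=\frac{\pi^2}3,\qquad\int_0^1(2v-1)\ell(v)\,dv=1.$$
With $F=F_{C,u}$, define
$$\eta(C,u)=\int_{\mathbb R}\chi(F)=\int_0^1F^{-1}(v)\ell(v)\,dv,\qquad g(C,u)=\int_{\mathbb R}F(1-F)=\int_0^1F^{-1}(v)(2v-1)\,dv.$$
In each case the two expressions agree by integration by parts. Also, $2g(C,u)$ is the mean of $|\langle u,x-x'\rangle|$ for independent uniform points $x,x'$ of $C$. The quantity $\eta$ is the cumulative paired entropy, whose relation to the logistic distribution is discussed in [9].

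**Lemma 3.** *For every $D$-dimensional polytope $C$ and unit vector $u$,*
$$3g(C,u)\le\eta(C,u)\le\tfrac12w(C,u).$$
*If equality holds on the right, then $C$ is a prism whose two bases are orthogonal to $u$.*

*Proof.* By the Brunn–Minkowski inequality, $F'$ is log-concave. Hence $F'\circ F^{-1}$ is positive and concave on $(0,1)$, since its derivative $(\log F')'\circ F^{-1}$ is nonincreasing (compare [3]). Its reciprocal $a=(F^{-1})'$ is therefore convex. The function $\tilde a(v)=\frac12(a(v)+a(1-v))$ is nondecreasing in $|v-\frac12|$, and
$$\tfrac12w-\eta=\int_0^1\big(\tfrac12-\chi\big)\tilde a,\qquad \eta-3g=\int_0^1\big(\chi(v)-3v(1-v)\big)\tilde a(v)\,dv.$$

In both integrals, the factor multiplying $\tilde a$ has integral zero, and it changes sign once, from negative to positive, as $|v-\frac12|$ increases. For the second factor this follows from the convexity and symmetry of
$$\frac{\chi(v)}{v(1-v)}=\sum_{j\ge0}\frac{v^j+(1-v)^j}{j+1}.$$
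Subtracting from $\tilde a$ its value at the sign change makes each integrand nonnegative. This proves both inequalities.

Equality on the right forces $\tilde a$ to be constant, so the convex function $a$ is affine. Since $1/a$ is concave, $a$ is constant. All sections of $C$ orthogonal to $u$ then have equal volume. By the equality case of the Brunn–Minkowski inequality, the two extreme sections are translates. Their convex hull has the same volume as $C$, so it equals $C$. ∎

### 3.2. The rank identity

Let $U_u=F_{Z,u}(\langle u,\xi\rangle)$ be the rank of $\xi$ in direction $u$. Given $Z$, it is uniform on $(0,1)$.

**Lemma 4.** *Let $m(u)=\mathbb E[(\xi-c(Z))\,\ell(U_u)]$. Then*
$$\int m(u)\,u^T\phi(du)=I.\tag{3}$$
*In particular, taking traces,*
$$\int\mathbb E\,\eta(Z,u)\,\phi(du)=D.\tag{4}$$

*Proof.* By the divergence theorem,
$$I=\sum_j\frac1V\int_{Z\cap H(u_j,t_j)}(y-c(Z))\,dy\;u_j^T.$$
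Adding the point $(u,t)$ to the Poisson process changes $Z$ into $Z_{u,t}=Z\cap\{x:\langle x,u\rangle\le t\}$. Moreover,
$$\frac1{\operatorname{vol}(Z_{u,t})}\int_{Z\cap H(u,t)}(y-c(Z_{u,t}))\,dy=\frac{d}{dt}c(Z_{u,t}).$$
The norm of this vector is at most $\operatorname{diam}(Z)\frac d{dt}\log\operatorname{vol}(Z_{u,t})$. The integral of this bound over $t>0$ is $-\operatorname{diam}(Z)\log F_{Z,u}(0)$, which has expectation $\mathbb E\operatorname{diam}(Z)<\infty$ by (Z2). So the Mecke formula applies, and gives
$$I=2\int\mathbb E\big[c(Z)-c(Z_{u,0})\big]u^T\phi(du).$$

By (Z2) we may replace the threshold $0$ by $\langle u,\xi\rangle$, which is a quantile of uniformly distributed order $v$. Given $Z$,
$$\mathbb E\big[c(Z)-c(Z_{u,\langle u,\xi\rangle})\,\big|\,Z\big]
=-\int_0^1\frac1v\,\mathbb E\big[(\xi-c(Z))1_{\{U_u\le v\}}\,\big|\,Z\big]dv
=\mathbb E\big[(\xi-c(Z))\log U_u\,\big|\,Z\big].$$
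Finally, $U_{-u}=1-U_u$ and $\phi$ is even. Averaging the contributions of $u$ and $-u$ replaces $2\log U_u$ by $\ell(U_u)$. ∎

### 3.3. An upper bound on the covariance

**Lemma 5.** *Let $\bar g(u)=\mathbb Eg(Z,u)$ and $J=\int uu^T\bar g(u)^{-1}\phi(du)$. Then $\int\bar g\,d\phi\le D/3$ and $J\preceq2\Sigma^{-1}$.*

*Proof.* The first claim follows from Lemma 3 and (4).

For the second, superpose an independent hyperplane process of intensity $\epsilon$. The new zero cell has mean covariance $(1+\epsilon)^{-2}\Sigma$. Given $Z$, the number of new hyperplanes meeting $Z$ is Poisson with mean $\epsilon L$. Expanding in $\epsilon$, with an error $O(\epsilon^2\,\mathbb E[L^2\operatorname{diam}(Z)^2])$, gives
$$2\Sigma=\int\mathbb E\int_{\mathbb R}\big[\operatorname{Cov}(Z)-\operatorname{Cov}(Z^{u,t})\big]\,dt\,\phi(du),$$
where $Z^{u,t}$ is the part of $Z$ on the same side of $H(u,t)$ as the origin.

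Replace the origin by $\xi$ using (Z2), and apply the law of total covariance. With $F=F_{Z,u}(t)$ and $b=\mathbb E[(\xi-c(Z))1_{\{\langle u,\xi\rangle>t\}}\mid Z]$, we obtain
$$2\Sigma=\int\mathbb E\int_{\{0<F<1\}}\frac{bb^T}{F(1-F)}\,dt\,\phi(du).$$
Now $\int b\,dt=\operatorname{Cov}(Z)u$ and $\int F(1-F)\,dt=g(Z,u)$. The Cauchy–Schwarz inequality in $(Z,t)$ therefore gives, for every $y\in\mathbb R^D$,
$$2y^T\Sigma y\ge\int\frac{(y^T\Sigma u)^2}{\bar g(u)}\,\phi(du)=y^T\Sigma J\Sigma y.$$
Since $\Sigma$ is invertible, the claim follows. ∎

### 3.4. Volume-weighted moments

Put $\bar V=V/\mathbb EV$. Isotropic moments of the following kind are classical [12]. We include the computation because Theorem 10 depends on their exact values.

**Lemma 6.** *For every $\phi$,*
$$\int\mathbb E[\bar Vg(Z,u)]\,\phi(du)=\frac D2,\qquad \mathbb E\bar V^2\le(16/9)^D.$$
*If $\phi$ is uniform and $D=3$, then $\mathbb E\bar V^2=7/2$. If $\phi$ is uniform and $D=2$, then*
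$$\mathbb E\bar V^2=\frac{16}7,\qquad\mathbb EL=\frac{\pi^2}2,\qquad\mathbb E[\bar VL]=\frac{16\pi^2}{21},\qquad\mathbb E[\bar V^2L]\le\frac{256}7.$$

*Proof.* Let
$$s(x,y)=\tfrac12\big(\|x\|_\phi+\|y\|_\phi+\|x-y\|_\phi\big)=\Lambda([\operatorname{conv}\{0,x,y\}]).$$
By (Z1), $\mathbb EV=\int e^{-\|y\|_\phi}dy$ and $\mathbb EV^2=\iint e^{-s}\,dx\,dy$. Young's convolution inequality bounds the second integral by $\|e^{-\|\cdot\|_\phi/2}\|_{3/2}^3=(4/3)^{2D}(\mathbb EV)^2$.

By (Z2),
$$2\int\mathbb E[V^jg(Z,u)]\,\phi(du)=\mathbb E\Big[V^{j-1}\int_Z\|y\|_\phi\,dy\Big].$$
For a norm $a$ on $\mathbb R^p$, scaling gives $\int ae^{-a}=p\int e^{-a}$. For $j=1$ the right side is thus $D\,\mathbb EV$, which proves the first identity. For $j=2$ it is $\iint\|y\|_\phi e^{-s}$. The measure $dx\,dy$ on triangles modulo translation is invariant under relabeling the vertices, so this equals $\frac23\iint se^{-s}$. Hence
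$$\int\mathbb E[\bar V^2g(Z,u)]\,\phi(du)=\frac{2D}3\,\mathbb E\bar V^2.\tag{5}$$

Now let $\phi$ be uniform. To compute $\mathbb E\bar V^2$, rescale so that $\|\cdot\|_\phi$ is the Euclidean norm. Write the side lengths of the triangle as $s_i+s_j$ with $s_1,s_2,s_3>0$. Then $s=s_1+s_2+s_3$, and the product of the side lengths is $P=\sum_{i\ne j}s_i^2s_j+2s_1s_2s_3$. After integrating out rotations, $dx\,dy$ becomes
$$16\pi^2P\,ds_1ds_2ds_3\quad(D=3),\qquad 4\pi P\,(ss_1s_2s_3)^{-1/2}ds_1ds_2ds_3\quad(D=2).$$
For $D=3$ this gives $\mathbb EV^2=16\pi^2\cdot14$, while $\mathbb EV=8\pi$. For $D=2$ it gives $\mathbb EV^2=4\pi\cdot\frac52\pi^{3/2}\,\Gamma(4)/\Gamma(\frac92)=64\pi^2/7$, while $\mathbb EV=2\pi$.

Finally let $D=2$ and return to intensity one. Then $\|y\|_\phi=2|y|/\pi$, $\mathbb EV=\pi^3/2$, and $\pi L$ is the perimeter of $Z$. The Mecke formula gives $\pi\mathbb EL=\mathbb EV$ and
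$$\pi\mathbb E[VL]=2\iint\phi\big\{u:\langle u,y\rangle\ge\max(0,\langle u,x\rangle)\big\}\,e^{-s}\,dx\,dy=\tfrac23\mathbb EV^2.$$
The last step uses relabeling, since the normal cones at the three vertices cover the circle. The marginal density of a planar convex body is concave, hence at most $2/w$. So $(F^{-1})'\ge w/2$ and $g\ge w/12$. Together with (5), this gives $\mathbb E[\bar V^2L]\le16\,\mathbb E\bar V^2$. ∎

## 4. Main results

Let $K\subset\mathbb R^D$ be a convex body. We observe $n$ independent copies of $(X,Y)$, where $Y=f(X)+\varepsilon$. We assume that

- the law $\mu$ of $X$ has a continuous positive density $p$ on $K$;
- $f$ is continuously differentiable on $K$ and nonconstant;
- $\mathbb E[\varepsilon\mid X]=0$ and $\operatorname{Var}(\varepsilon\mid X)=\sigma^2\in(0,\infty)$.

A tree predicts the average response in the leaf containing $x$, or zero if that leaf is empty. The forest $\hat f_{\lambda,n,M}$ averages $M$ independent STIT trees with lifetime $\lambda$. Its risk and its optimally tuned risk are
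$$R(\hat f_{\lambda,n,M})=\mathbb E\big[(\hat f_{\lambda,n,M}(X)-f(X))^2\big],\qquad R_n^*(\phi,M)=\inf_{\lambda>0}R(\hat f_{\lambda,n,M}).$$

**Definition 7.** The *Mondrian counterpart* $\phi^\square$ of $\phi$ is the oblique Mondrian distribution whose matrix $A$ is a positive multiple of $\Sigma(\phi)^{-1/2}$.

The counterpart depends only on $\phi$. If $\Sigma(\phi)$ is a multiple of the identity, the counterpart is the ordinary Mondrian distribution.

**Theorem 8.** *Let $x$ be an interior point of $K$, and let $\operatorname{depth}_\lambda(x)$ be the depth of its leaf in a STIT tree with lifetime $\lambda$. Then*
$$\lim_{\lambda\to\infty}\frac{\mathbb E\operatorname{depth}_\lambda(x)}{\log\lambda}=\mathbb EN=:\tau(\phi),\qquad 2D\le\tau(\phi)\le8D^{3/2}.$$
*Moreover, $\tau(\phi)=2D$ if and only if $\phi$ is oblique Mondrian.*

The upper bound has the right order, since Kabluchko [8] proved that $\mathbb EN\sim\sqrt{2\pi/3}\,D^{3/2}$ in the isotropic case. The minimax lifetimes in [17] are powers of $n$ that do not depend on $\phi$. So among minimax tuned STIT forests, exactly the oblique Mondrian ones minimize the leading term of the number of tests per tree.

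**Theorem 9.** *For every $\phi$, and all $f$, $\mu$ and $\sigma$ as above,*
$$\lim_{n\to\infty}\frac{R_n^*(\phi,1)}{R_n^*(\phi^\square,1)}=q(\phi)^{D/(D+2)},\qquad\text{and}\qquad\frac6{\pi^2}\le q(\phi)<\frac{4e}3.$$

Thus even a fixed directional distribution chosen with knowledge of $f$ improves on the best choice of $D$ directions by at most a factor $\pi^2/6$, in any dimension.

**Theorem 10.** *Let $\phi$ be uniform on $\mathbb S^{D-1}$. Then $q(\phi)>1$ for every $D\ge2$, and $\liminf_{D\to\infty}q(\phi)\ge6e/\pi^2>1.65$. Hence, for all $f$, $\mu$ and $\sigma$ as above, the isotropic STIT tree has strictly larger optimally tuned risk than the axis-aligned Mondrian tree once $n$ is large.*

**Corollary 11.** *For every $\phi$ and every fixed $M$, the limit of $R_n^*(\phi,M)/R_n^*(\phi^\square,M)$ exists, does not depend on $f$, $\mu$ or $\sigma$, and exceeds $1/3$. It exceeds $1$ whenever*
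$$(M-1)\theta^D<q(\phi)^{D/2}-1.$$

For example, inequality (8) below gives $q>1.226$ for the isotropic distribution in dimension $10$. There the Mondrian forest is asymptotically better for every $M\le13{,}000$.

**Example 12** (Sparse oblique splits). Let $\phi$ be uniform on the vectors $(\pm e_i\pm e_j)/\sqrt2$ with $i\neq j$, which are directions of the kind used in [20]. By symmetry, $\Sigma$ is a multiple of the identity. Choose a spanning tree on $\{1,\dots,D\}$, take both vectors $e_i\pm e_j$ on one of its edges, and take one of the two on every other edge. This produces $2^{D-2}(D-1)D^{D-2}$ distinct bases with determinant $\pm2$. By (Z3),
$$\gamma\ge\frac{2^{D-1}(D-1)D^{D-2}}{(\sqrt2\,D(D-1))^{D}}.$$
So $\liminf D^2\gamma^{2/D}\ge2$, and (8) gives $\liminf q(\phi)\ge12/\pi^2>1$. In high dimension these trees are also worse than axis-aligned ones.

**Remark 13.** The risk depends on the tessellation only through the law (1). So the statements about risk also hold for Poisson hyperplane forests. If the input lies in a $d$-dimensional subspace with $d\ge2$, as in [17], all the results apply to the induced tessellation of that subspace, with $d$ in place of $D$.

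## 5. Proofs

### 5.1. Proof of Theorem 8

At time $t$, the cell $C$ containing $x$ is split at rate $\Lambda([C])$. By (1) and homogeneity,
$$\mathbb E\operatorname{depth}_\lambda(x)=\int_0^\lambda\frac{\mathbb E\Lambda([Z\cap t(K-x)])}t\,dt.$$
The integrand is at most $\Lambda([K])$, and its numerator increases to $\mathbb EL=\mathbb EN$. This proves the limit.

*Lower bound.* By (Z4), Lemma 3 and (4),
$$\mathbb EN=\int\mathbb Ew(Z,u)\,\phi(du)\ge2\int\mathbb E\eta(Z,u)\,\phi(du)=2D.$$

*Equality.* An oblique Mondrian cell has $2D$ facets. Conversely, suppose $\mathbb EN=2D$. Then almost surely $w(Z,u)=2\eta(Z,u)$ for $\phi$-almost every $u$, and by continuity for every $u\in\operatorname{supp}\phi$. Fix such a realization.

By Lemma 3, for each $u\in\operatorname{supp}\phi$ we have $Z=B_u+[0,v_u]$, where $B_u$ is a facet orthogonal to $u$ and $\langle u,v_u\rangle\ne0$. If $u'\in\operatorname{supp}\phi$ and $u'\ne\pm u$, then $B_{u'}$ is a lateral facet of this prism, so $\langle u',v_u\rangle=0$. Pairwise nonparallel vectors in $\operatorname{supp}\phi$ are therefore linearly independent. Hence $\phi$ is oblique Mondrian.

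*Upper bound.* We first pass to Lewis position [11]. The function $B\mapsto\int|Bu|\,\phi(du)$ is a norm on matrices, so it has a minimizer subject to $\det B=1$. At the minimizer, the first-order condition says that $\int(Bu)(Bu)^T|Bu|^{-1}\phi(du)$ is a multiple of $I$. Applying $B^{-T}$ to the hyperplane process replaces $\phi$ by the image of $|Bu|\,\phi(du)$ under $u\mapsto Bu/|Bu|$, and leaves $N$ unchanged. After a dilation, we may thus replace $\phi$ by an even measure $\nu$ with $\int uu^Td\nu=I$. Its total mass is $D$.

Order the points so that $t_1<t_2<\cdots$. Then $\mathbb Et_j=j/(2D)$, and the $u_j$ are independent with law $\nu/D$ and independent of the $t_j$. Given a unit vector $z_0$, run a one-sided version of the randomized Kaczmarz iteration [19]:
$$y_j=\langle u_j,z_{j-1}\rangle_+,\qquad z_j=z_{j-1}-y_ju_j.$$
We have $|z_j|^2=|z_{j-1}|^2-y_j^2$. With $\beta=(1-\frac1{2D})^{1/2}$, the evenness and normalization of $\nu$ give
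$$\mathbb E|z_j|^2=\beta^{2j},\qquad\mathbb Ey_j=\tfrac12\mathbb E|\langle u_j,z_{j-1}\rangle|\le\frac{\beta^{j-1}}{2\sqrt D}.$$
Thus $z_0=\sum_jy_ju_j$ almost surely. Since $y_j\ge0$, it follows that $h(Z,z_0)\le\sum_jy_jt_j$. Using $1-\beta\ge1/(4D)$,
$$\mathbb Eh(Z,z_0)\le\frac1{4D^{3/2}}\sum_{j\ge1}j\beta^{j-1}=\frac{1}{4D^{3/2}(1-\beta)^2}\le4\sqrt D.$$
Therefore $\mathbb EN=2\int\mathbb Eh(Z,u)\,\nu(du)\le8D^{3/2}$. ∎

### 5.2. Risk Asymptotics

The next lemma refines the bias–variance analysis of [2, 17] to an asymptotic equality. Put $G=\int\nabla f\,\nabla f^Td\mu$ and $\gamma_M=\gamma+(M-1)\omega$.

**Lemma 14.** *Fix $M$. If $\lambda\to\infty$ and $\lambda^D/n\to0$, then*
$$R(\hat f_{\lambda,n,M})=\frac{1+o(1)}M\left(\frac{\operatorname{tr}(G\Sigma)}{\lambda^2}+\frac{\sigma^2\operatorname{vol}(K)\gamma_M\lambda^D}n\right).\tag{6}$$
*Consequently, for a constant $C_D$ depending only on $D$,*
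$$R_n^*(\phi,M)\sim\frac{C_D}M\left(\frac{\sigma^2\operatorname{vol}(K)\gamma_M}n\right)^{2/(D+2)}\operatorname{tr}(G\Sigma)^{D/(D+2)}.\tag{7}$$

*Proof.* For $x\in K$, realize its leaves as $C_m=K\cap(x+Z_m/\lambda)$, where the $Z_m$ are independent copies of $Z$. Write the error of tree $m$ at $x$ as $B_m+\bar\varepsilon_m+r_m$. Here $B_m$ is the $\mu$-average of $f-f(x)$ over $C_m$, the term $\bar\varepsilon_m$ is the average noise in $C_m$ (zero if the leaf is empty), and $r_m$ is the remainder.

*Bias.* For interior $x$ we have $\lambda B_m\to\langle\nabla f(x),c(Z_m)\rangle$, and $|\lambda B_m|\le\|\nabla f\|_\infty\operatorname{diam}(Z_m)$. The limits are independent and centered. By dominated convergence,
$$\lambda^2\int\mathbb E\Big(\frac1M\sum_mB_m\Big)^2d\mu\to\frac{\operatorname{tr}(G\Sigma)}M.$$

*Uniform integrability.* Let $a_m=1/(\lambda^D\mu(C_m))$. It converges almost everywhere to $1/(p(x)\operatorname{vol}Z_m)$, whose integral under $\mu\otimes\mathbb P$ is $\gamma\operatorname{vol}(K)$. The integral of $a_m$ is $\lambda^{-D}$ times the expected number of leaves, which tends to the same value by (Z3). By Scheffé's lemma, $a_m$ converges in $L^1(\mu\otimes\mathbb P)$ and is uniformly integrable.

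*Noise.* Let $\mathcal N_m$ and $\mathcal N_{ml}$ count the sample points in $C_m$ and in $C_m\cap C_l$. Given the leaves and the covariates, $\bar\varepsilon_m\bar\varepsilon_l$ has mean $\sigma^2\mathcal N_{ml}/(\mathcal N_m\mathcal N_l)$, where $0/0=0$. This ratio is at most $1_{\{\mathcal N_m>0\}}/\mathcal N_m$, and the standard binomial bounds give
$$\mathbb E\big[\mathcal N_m^{-j}1_{\{\mathcal N_m>0\}}\,\big|\,C_m\big]\le\frac{(j+1)!}{(n\mu(C_m))^j},\qquad j=1,2.$$
Fix an interior $x$ and the cells $Z_m,Z_l$. Then $n\lambda^{-D}\mathcal N_{ml}/(\mathcal N_m\mathcal N_l)$ is bounded in $L^2$, and by the law of large numbers it converges in probability to
$$\frac{\operatorname{vol}(Z_m\cap Z_l)}{p(x)\operatorname{vol}(Z_m)\operatorname{vol}(Z_l)}.$$
Its conditional mean therefore has the same limit, and is at most $2a_m$. Uniform integrability yields
$$\frac n{\lambda^D}\int\mathbb E\Big(\frac1M\sum_m\bar\varepsilon_m\Big)^2d\mu\to\frac{\sigma^2\operatorname{vol}(K)\gamma_M}M.$$

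*Remainder.* Given $\mathcal N_m>0$, the term $r_m$ is a centered average of $\mathcal N_m$ independent values of $f$ on $C_m$. On an empty leaf, $|r_m|\le\|f\|_\infty$. Hence
$$\frac n{\lambda^D}\mathbb E[r_m^2\mid C_m]\le a_m\Big(2(\operatorname{osc}_{C_m}f)^2+\|f\|_\infty^2\,n\mu(C_m)e^{-n\mu(C_m)}\Big).$$
The bracket is bounded and tends to zero, so $\int\mathbb Er_m^2\,d\mu=o(\lambda^D/n)$. The noise terms are orthogonal to all the others. The Cauchy–Schwarz inequality for the remaining cross terms proves (6).

*Optimal tuning.* Minimizing the right side of (6) gives (7), provided every sequence of lifetimes with vanishing risk satisfies the two hypotheses of (6). Given the data and $X$, the trees are independent and identically distributed, so $R(\hat f_{\lambda,n,M})\ge R(\hat f_{\lambda,n,1})/M$.

The risk of a tree is at least the expected squared $L^2(\mu)$ distance from $f$ to the functions constant on its leaves. This quantity is positive and nonincreasing in $\lambda$, which forces $\lambda\to\infty$. Also, by Jensen's inequality,
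$$R(\hat f_{\lambda,n,1})\ge\mathbb E\frac{\min\{\sigma^2,f(X)^2\}}{1+\mathcal N_1}\ge\frac{\mathbb E\min\{\sigma^2,f(X)^2\}}{1+n\lambda^{-D}\|p\|_\infty\mathbb EV},$$
which forces $\lambda^D/n\to0$. ∎

### 5.3. Proof of Theorem 9 and Corollary 11

The matrices $\Sigma(\phi)$ and $\Sigma(\phi^\square)$ are proportional, so $\operatorname{tr}(G\Sigma)/(\det\Sigma)^{1/D}$ is the same for both. By (7) and Example 1,
$$\lim_{n\to\infty}\frac{R_n^*(\phi,M)}{R_n^*(\phi^\square,M)}=\left(\frac{q(\phi)^{D/2}+(M-1)\,\omega\sqrt{\det(2\Sigma)}}{1+(M-1)\theta^D}\right)^{2/(D+2)}.$$
This gives the limit in Theorem 9 and the last claim of Corollary 11.

*Lower bound on $q$.* The Cauchy–Schwarz inequality gives $\langle y,m(u)\rangle^2\le\frac{\pi^2}3y^T\Sigma y$ for every $y$. Equivalently, $|\Sigma^{-1/2}m(u)|\le\pi/\sqrt3$. Take determinants in (3), and apply the Cauchy–Binet formula, Hadamard's inequality and (Z3):
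$$1=\frac1{D!}\int\det\big(m(u_1),\dots,m(u_D)\big)\det(u_1,\dots,u_D)\,d\phi^{\otimes D}\le\Big(\frac\pi{\sqrt3}\Big)^D\sqrt{\det\Sigma}\;\gamma.$$
This is $q(\phi)\ge6/\pi^2$.

*Upper bound on $q$.* By (Z3), the Cauchy–Schwarz inequality, the Cauchy–Binet formula and Lemma 5,
$$\gamma^2\le\frac1{D!}\int\frac{\det(u_1,\dots,u_D)^2}{\prod_i\bar g(u_i)}\,d\phi^{\otimes D}\cdot\frac{(\int\bar g\,d\phi)^D}{D!}\le\det J\,\frac{(D/3)^D}{D!}\le\frac{(2D/3)^D}{D!\,\det\Sigma}.$$
Since $D!>(D/e)^D$, we get $q(\phi)<4e/3$.

*Forests.* The Gaussian distribution maximizes entropy for a given covariance. With Jensen's inequality, this gives
$$\omega=\int k^2\ge\exp\int k\log k\ge(2\pi e)^{-D/2}\det(2\Sigma)^{-1/2}.$$
The limiting ratio is thus at least $\min\{q(\phi),(2\pi e\theta^2)^{-1}\}^{D/(D+2)}$. This exceeds $1/3$ because $2\pi e\theta^2<2.86$. ∎

### 5.4. Proof of Theorem 10

Suppose first only that $\Sigma$ is a multiple of the identity. Draw $u$ from $\phi$, independently of $(Z,\xi)$. Then $U=U_u$ is uniform and independent of $(Z,u)$. Define
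$$S=\frac{\langle u,\xi-c(Z)\rangle}D,\qquad T_1=\frac{\sqrt3}\pi\ell(U),\qquad T_2=\sqrt3\,\bar V(2U-1).$$
Then $\Sigma=D^2\,\mathbb E[S^2]\,I$, so $q(\phi)=2D^2\gamma^{2/D}\,\mathbb ES^2$. By (4) and Lemma 6,
$$\mathbb E[ST_1]=\frac{\sqrt3}\pi,\quad\mathbb E[ST_2]=\frac{\sqrt3}2,\quad\mathbb ET_1^2=1,\quad\mathbb E[T_1T_2]=\frac3\pi,\quad\mathbb ET_2^2=\mathbb E\bar V^2.$$
In particular $\mathbb ES^2\ge3/\pi^2$, and hence
$$q(\phi)\ge\frac6{\pi^2}D^2\gamma^{2/D}.\tag{8}$$
From now on $\phi$ is uniform, so $q(\phi)=2\rho_D\,\mathbb ES^2$.

*Dimensions $D\ge5$.* By (8), it suffices to show that $\rho_D>\pi^2/6=1.644\ldots$. Formula (2) gives $\rho_5>1.70$. With $x=D/2$, we have $\Gamma(x+\frac12)^2\le\Gamma(x+1)^2/x$ by log-convexity, and $\Gamma(x+1)\le\sqrt{2\pi x}\,(x/e)^xe^{1/(12x)}$ by Stirling's bound. Therefore
$$\rho_D\ge e\,(\pi D)^{-1/D}e^{-1/(3D^2)}.$$
The right side increases to $e$ and exceeds $1.65$ at $D=6$. This also proves the claim about $D\to\infty$.

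*Dimensions $3$ and $4$.* Bessel's inequality for the orthogonal pair $T_1$ and $T_2-\frac3\pi T_1$ gives
$$\mathbb ES^2\ge\frac3{\pi^2}+\frac{3(1/2-3/\pi^2)^2}{\mathbb E\bar V^2-9/\pi^2}.$$
For $D=3$ we have $\mathbb E\bar V^2=7/2$, so $\mathbb ES^2>0.348$, while $\rho_3>1.46$. For $D=4$ we have $\mathbb E\bar V^2<10$, so $\mathbb ES^2>0.316$, while $\rho_4>1.60$. In both cases $q(\phi)>1.01$.

*Dimension $2$.* Here $\rho_2=4/\pi$, and we need $\mathbb ES^2>\pi/8=0.39269\ldots$. We construct two more test variables from (Z5). Let $\Delta=L-N$, and let $\Psi(Z,u,U)$ be integrable and homogeneous of degree $j\ge0$ under dilations of $Z$. Weighting by $L^j$ turns $\mathrm{Gamma}(N,1)$ into $\mathrm{Gamma}(N+j,1)$, so
$$\mathbb E[\Psi\Delta]=j\,\mathbb E\Psi,\qquad\mathbb E[\Psi\Delta^2]=j^2\,\mathbb E\Psi+\mathbb E[\Psi L].\tag{9}$$

Put $T_3=(\Delta-1)T_1$ and $T_4=(\Delta-3)T_2$. The variable $S=(F_{Z,u}^{-1}(U)-\langle u,c(Z)\rangle)/2$ has degree one, and $\bar V$ has degree two. Thus $\mathbb E[ST_3]=\mathbb E[ST_4]=0$. With $r=3/\pi$ and $v=16/7$, equation (9) gives the Gram matrix
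$$\big(\mathbb E[T_iT_j]\big)=\begin{pmatrix}1&r&-1&-r\\ r&v&r&v\\ -1&r&1+\mathbb EL&r(\mathbb E[\bar VL]-1)\\ -r&v&r(\mathbb E[\bar VL]-1)&v+\mathbb E[\bar V^2L]\end{pmatrix}.$$
Lemma 6 bounds the last diagonal entry from above and evaluates all the others. Take
$$T=0.375\,T_1+0.215\,T_2+0.038\,T_3-0.01\,T_4.$$
Substitution gives $2\,\mathbb E[ST]>0.7858$ and $\mathbb ET^2<0.3925$. Therefore
$$\mathbb ES^2\ge2\,\mathbb E[ST]-\mathbb ET^2>0.3933>\frac\pi8.\qquad∎$$

## 6. Discussion and Future Work

For STIT trees, using more than $D$ directions always increases the asymptotic depth. It can lower the asymptotic risk by at most a factor $\pi^2/6$, and in the isotropic case it raises the risk. These conclusions concern splits drawn without the labels. They do not conflict with experiments such as those in [7], where the labels are used to choose among partitions. Three questions remain.

First, we have not shown that the constant $6/\pi^2$ is sharp, and we conjecture that $q(\phi)\ge1$ for every $\phi$. A short argument rules out a first-order gain near the Mondrian distribution. The chord of $Z$ through the origin in direction $e_i$ has length distributed as $\mathrm{Gamma}(2,1)/\|e_i\|_\phi$. By (Z2) and the law of total covariance, $2\Sigma\succeq e_ie_i^T/\|e_i\|_\phi^2$. Hadamard's inequality for $(2\Sigma)^{-1}$ then gives
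$$q(\phi)^{D/2}\ge\gamma\Big/\prod_i\|e_i\|_\phi.$$
If $\phi$ mixes any distribution with weight $\epsilon$ into the Mondrian distribution, expanding (Z3) shows that the right side is $1-O(\epsilon^2)$.

Second, does the isotropic distribution maximize $\tau(\phi)$? For $D\le3$ this follows from the known upper bound on the expected number of vertices [18, Section 10.4]. Theorem 8 and [8] give it up to a constant factor in general. One may also ask whether the cube minimizes every expected face number of the zero cell.

Third, our risk comparisons fix $D$ and $M$ and let $n$ grow. When $M$ grows with $n$ and $f$ is twice differentiable, the variance is governed by $\omega$ instead of $\gamma$, and the ranking may be different. We do not determine the best directional distribution in that regime.
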